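# From k-Anonymity to Differential Privacy for Trajectories: a Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectories are commonly anonymized by forming groups of $k$ individuals and describing each group by space-time boxes. Groups and boxes chosen from the data can leak information about individuals. In this paper, we determine, up to polylogarithmic factors, how large $k$ must be for nearly the same utility to be available under $(\varepsilon,\delta)$-differential privacy. Once $k$ exceeds $\sqrt{\ell}/\varepsilon$ by a polylogarithmic factor, one private release is nearly as informative as every $k$-anonymization with at most $\ell$ boxes per group, for nearly every individual. The release takes quasi-polynomial time and has groups of size $\Omega(k)$. Its boxes carry fractional weights, and a small fraction of the weight may be false for each member. When the boxes of a group are disjoint in time, the weights can be removed and the guarantees hold in expectation. We further show, for small $\delta$ and fine grids, that the square root cannot be improved, and that $k$ must be nearly linear in $\ell$ if no false weight is allowed.

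**Keywords.** Trajectory data, k-anonymity, differential privacy, generalization

## 1 Introduction

A trajectory records where a person has been, and a few of its points may be enough to identify that person. Nergiz, Atzori, Saygın and Güç [18] proposed to protect trajectories by generalization. Their method forms groups of $k$ trajectories, aligns the members of each group, and replaces aligned points by bounding boxes. Utility is measured by the *log cost*, the sum of the logarithms of the box volumes. They also noticed that the boxes leak, since their boundaries pass through real points, and they added a random reconstruction step to weaken this leak.

Their work raises a basic question. The utility of generalization comes from fitting groups and boxes to the data, and so does the leak. Can the utility be kept under a guarantee such as differential privacy [4], with a whole trajectory as the protected unit?

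We show that the answer depends on how $k$ compares with the square root of the number $\ell$ of boxes that describe a group. Fix an accuracy $\alpha>0$. Below, polylogarithmic factors are in the database size, the grid size and $1/(\varepsilon\delta)$.

- If $k\ge \mathrm{polylog}\cdot\sqrt\ell/\varepsilon$, one private release competes with all $k$-anonymizations that have at most $\ell$ boxes per group, on every database. Against each of them, all but an $\alpha$ fraction of the individuals lose at most $\alpha$ bits per box (Theorem 12). The release has groups of size at least $\alpha k/16$ and fractionally weighted boxes. An $\alpha$ fraction of the weight may be false for each member. The running time is quasi-polynomial.
- Against anonymizations whose boxes are disjoint in time, the same holds in expectation with ordinary, unweighted boxes (Theorem 14). The argument also covers relational tables.
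- For small $\delta$ and fine grids, the threshold is tight up to polylogarithmic factors. When $k$ is below a small multiple of $\sqrt\ell/\varepsilon$, there are data on which $k$-anonymity keeps almost all information and every private release keeps almost none (Theorem 17). If false weight is forbidden, this happens up to nearly linear $k$ (Theorem 18).

Informally, a crowd of $k$ people can privately share about $(\varepsilon k)^2$ boxes. The main difficulty is that the crowds are unknown and numerous, and one person may be a candidate member of many of them. Selecting a description directly costs privacy in proportion to its length $\ell$. We instead guess a short random summary of the description, use it to decide who may vote, and learn the description from the votes. Only successful guesses are charged to the privacy budgets of the voters.

**Outline of the paper.** Section 2 describes two applications and Section 3 reviews earlier work. Section 4 fixes the model. The private algorithm is developed in Section 5, and Section 6 turns its output into ordinary trajectories and boxes. Section 7 contains the lower bounds. Section 8 gives a faster variant and the extension to tables, and Section 9 lists open problems.

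## 2 Motivating Applications

### 2.1 Publishing Mobility Data

Consider an operator that publishes generalized trajectories and must move to differential privacy. It needs to know whether the crowds visible in its current release will survive. An error bound proportional to the database size does not answer this, because each crowd is a tiny part of the database. Our bound on the size of a crowd depends only polylogarithmically on the number of other people.

### 2.2 Choosing the Group Size

The definition of $k$-anonymity does not relate $k$ to the amount of information published about a group. It treats a group with five common points and a group with five thousand alike. Our bounds give such a relation when differential privacy is the standard of protection.

## 3 Related Work

### 3.1 Trajectory Anonymization

We take generalization, the log cost and the idea of reconstruction from [18], where optimal alignment is also proved NP-hard. Gramaglia et al. [11] require the boxes of a generalized trajectory to be disjoint in time, a property they call time coherence. Later work is surveyed in [7].

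### 3.2 k-Anonymity and Differential Privacy

Clifton and Tassa [2] compare the two approaches. Li, Qardaji and Su [15] prove that sampling followed by $k$-anonymization is differentially private when the generalization scheme is chosen independently of the data, or is itself chosen privately. Soria-Comas et al. [22] use restricted forms of microaggregation to reduce noise. These results do not compete with the best data-dependent generalization.

General tools, applied directly, need crowds at least linear in $\ell$. Private greedy covering [12] pays for the logarithm of the number of candidate descriptions. Relative-error query release [9] pays for this logarithm times the square root of the record length. Square-root bounds are known for Euclidean clustering [10, 19], where a cluster is a ball. Here membership in a cluster is decided by a matching that differs from person to person.

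### 3.3 Techniques Used

Multiplicative weights have been used to solve linear programs privately [13], and sampling from hidden weights appears in [8]. Replacing a distribution by a short sample is familiar from game theory [16]. Our privacy analysis uses the argument of advanced composition [5], random stopping [17], and the comparison of realized and expected charges from [12]. Individual budgets and charging only for successes appear in [3, 14]. To our knowledge, the guessed voting rule and its combination with these tools are new. The first lower bound adapts fingerprinting arguments [1, 6, 23] with padding [20].

## 4 Problem Formulation

### 4.1 Preliminaries and Notation

Space and time form a three-dimensional grid $\Omega$ with $U\ge4$ cells, called points. A *trajectory* is a nonempty set of at most $m\le U$ points with distinct times. A database $D$ is a multiset of at most $N$ trajectories, where $N$ is public. We write $\log$ for the binary logarithm and put
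$$L=\log\frac{NU}{\alpha\varepsilon\delta},\qquad \alpha,\varepsilon,\delta\in(0,1].$$
Running times ignore numerical precision. Real arithmetic, sampling, and solving linear or convex quadratic programs of polynomial size count as polynomial-time operations.

**Definition 1** (*Differential Privacy*)**.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for every event $E$ and all databases $D,D'$ that differ by adding or removing one trajectory.

A *box* is a product of three grid intervals. The set $\mathcal B$ of boxes has at most $U^2$ elements. The *information* of a box $B$ is $w(B)=\log(U/|B|)\in[0,\log U]$.

A *generalized trajectory* $g$ is a multiset of boxes, with information $W(g)=\sum_{B\in g}w(B)$. It *generalizes* a trajectory $x$ if its boxes can be assigned to distinct points of $x$ that they contain. It is *time-coherent* if its boxes have pairwise disjoint time intervals. The log cost of [18], with unit space and time weights, is
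$$\sum_{B\in g}\log|B|+(|x|-|g|)\log U=|x|\log U-W(g).$$
Thus minimizing log cost is the same as maximizing information.

**Definition 2** (*k-Anonymization*)**.** A $k$-anonymization of $D$ consists of disjoint groups of at least $k$ trajectories and, for each group, a generalized trajectory that generalizes all its members. We write $g_x$ for the one given to $x$. It is empty if $x$ is in no group.

Every grouping and alignment in the sense of [18] yields such an anonymization, including the optimal ones.

### 4.2 Problem Definition

**Definition 3** (*Weighted Trajectory*)**.** A weighted trajectory is a function $z:\mathcal B\to\mathbb R_{\ge0}$. Put $|z|=\sum_Bz(B)$ and $W(z)=\sum_Bz(B)w(B)$.

- $z$ *generalizes* $x$ if there is a flow $f(B,p)\ge0$, supported on pairs with $p\in B\cap x$, such that $\sum_pf(B,p)=z(B)$ for all $B$ and $\sum_Bf(B,p)\le1$ for all $p$.
- $z$ *$\alpha$-fits* $x$ if some $y\le z$ with $|y|\ge(1-\alpha)|z|$ generalizes $x$.
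- The *true information* $I(z,x)$ is the largest $W(y)$ over all $y\le z$ that generalize $x$.

For integer weights, the first item agrees with the earlier notion by the integrality of bipartite matching. Weighted boxes support range queries in the usual way. If $z$ $\alpha$-fits $x$, then every region $Q\subseteq\Omega$ contains at least $\sum_{B\subseteq Q}z(B)-\alpha|z|$ points of $x$.

**Example 4.** Let $x=\{p_1,p_2\}$. Suppose $B_1$ and $B_2$ contain $p_1$, $B_3$ contains $p_2$, and $B_4$ misses $x$. The weights $\frac12,\frac12,1,\frac1{10}$ give a weighted trajectory that $\frac1{21}$-fits $x$. Its true information is $\frac12w(B_1)+\frac12w(B_2)+w(B_3)$.

A *release* is a list of weighted trajectories, each with a count. An *assignment* gives each of them to exactly as many members of $D$ as its count states, using each member at most once. We put $I_x=I(z,x)$ if $x$ receives $z$, and $I_x=0$ if $x$ receives nothing. The assignment serves to measure utility and is not published.

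**Definition 5** (*Domination*)**.** A release $\alpha$-dominates a class of $k$-anonymizations of $D$ with slack $\Delta(g)$ if it has an assignment with the following properties.

1. Every count is at least $\alpha k/16$. Every published $z$ has $|z|\le2m$ and $\alpha$-fits each trajectory that receives it.
2. For every anonymization in the class, all but at most $\alpha|D|$ trajectories have $I_x\ge W(g_x)-\Delta(g_x)$.
3. For every anonymization in the class, $\sum_xI_x\ge(1-\alpha)\sum_x\big(W(g_x)-\Delta(g_x)\big)$.

Our goal is a private algorithm with a dominating output, for $k$ as small as possible.

## 5 Private Anonymization of Trajectories

We first solve a grouping problem for arbitrary records that impose linear constraints. Section 5.1 searches for one group, Section 5.2 repeats the search privately, and Section 5.3 applies the result to trajectories.

### 5.1 Searching for a Group

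In Sections 5.1 and 5.2, $\mathcal B$ may be any finite set. For a distribution $\mu$ on $\mathcal B$, we write $\mu(\varphi)$ for the mean of a function $\varphi$. Fix $\gamma\in(0,1/2]$.

**Definition 6** (*Task*)**.** A task gives every possible record $x$ a list of at most $F$ constraints $(\varphi,\theta)$, with $\varphi:\mathcal B\to[0,1]$ and $\theta\in\mathbb R$. A distribution $\mu$ *satisfies* $x$ if $\mu(\varphi)\le\theta$ for all constraints of $x$. It *nearly satisfies* $x$ if $\mu(\varphi)\le\theta+\gamma$ for all of them.

We will process a public sequence of $J$ tasks. The parameters are
$$R=\lfloor8\gamma^{-2}\ln|\mathcal B|\rfloor+1,\qquad s=\lceil8\gamma^{-2}\ln(4NF)\rceil,\qquad q=\lceil8\gamma^{-2}\ln(4N)\rceil,$$
$$p_0=(4N|\mathcal B|^q)^{-R},\qquad \beta=\frac{\varepsilon\delta}{4JN},\qquad \zeta=\beta p_0,\qquad \Lambda=\ln\frac{2R}{\beta\zeta},$$
$$\kappa=\frac\Lambda\gamma+R\sqrt{s\Lambda},\qquad b=\frac{\varepsilon}{20+8\ln(2/\delta)}.$$
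We also fix an integer $n_0$ with
$$\frac{4\kappa R}{\gamma b}\le n_0\le N.\tag{1}$$
The number of constraints enters (1) only through $\sqrt s$. This is where the square root comes from.

**Algorithm 1** trial($A$)

**Require:** A task and a set $A$ of active records
**Ensure:** fail, or return a transcript

1. Let $\mu_1$ be uniform on $\mathcal B$. Perform lines 2–7 for rounds $t=1,\dots,R$, and fail if nothing has been returned by then.
2. Draw $s$ independent samples from $\mu_t$. Let $\nu_t$ be their empirical distribution.
3. Draw $n_t$ uniformly from $\{n_0,\dots,N\}$. Toss a fair coin to decide whether this round is the last.
4. If it is the last, let $A_t$ be the set of active records that $\nu_t$ nearly satisfies.
5. Otherwise:
   - Draw $q$ independent uniform elements of $\mathcal B$. Their empirical distribution $\sigma_t$ is the *guess*.
   - Each active $x$ that $\nu_t$ does not nearly satisfy selects a constraint with $\nu_t(\varphi_x)>\theta_x+\gamma$, by a fixed rule depending only on $x$, the task and $\nu_t$.
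   - Let $A_t$ consist of those among them with $\sigma_t(\varphi_x)\le\theta_x+\gamma/4$.
   - Set $\mu_{t+1}\propto\mu_t\cdot\exp\big(-\frac\gamma{n_t}\sum_{x\in A_t}\varphi_x\big)$.
6. (*Size test.*) Continue with probability $\exp\big(-\frac\Lambda\gamma\big||A_t|/n_t-1\big|\big)$. Otherwise fail.
7. If the round is the last, return the transcript of all draws and coins of lines 2, 3 and 5.

The distributions $\mu_t$ and the sets $A_t$ are not part of the transcript. Whether an active record belongs to $A_t$ is determined by that record, the task and the transcript.

**Lemma 7.** *If some distribution $\mu^*$ satisfies at least $2n_0$ active records, then the trial succeeds with probability at least $p_0$.*

*Proof.* Call round $t$ *lucky* if the following hold.

- $|\nu_t(\varphi)-\mu_t(\varphi)|\le\gamma/4$ for all constraints of all active records.
- The round is the last exactly when $\nu_t$ nearly satisfies at least $n_0$ active records.
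- If it is not the last, then $|\sigma_t(\varphi_x)-\mu^*(\varphi_x)|\le\gamma/4$ for all selected constraints.
- $n_t=|A_t|$.

By Hoeffding's inequality, the first condition fails with probability at most $2NFe^{-s\gamma^2/8}\le1/2$. The second holds with probability $1/2$.

At most $N$ constraints are selected, and they do not depend on the guess. By Hoeffding's inequality again, $q$ samples from $\mu^*$ would meet the third condition with positive probability. So some sequence in $\mathcal B^q$ meets it, and the uniform guess does so with probability at least $|\mathcal B|^{-q}$.

Suppose the first three conditions hold. In a last round, $|A_t|\ge n_0$ by definition. In any other round, more than $n_0$ of the records satisfied by $\mu^*$ select a constraint. They all enter $A_t$, because $\sigma_t(\varphi_x)\le\mu^*(\varphi_x)+\gamma/4\le\theta_x+\gamma/4$. The fourth condition therefore has probability at least $1/N$. Each round is thus lucky with conditional probability at least $(4N|\mathcal B|^q)^{-1}$, and a lucky round always passes the size test.

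Consider a lucky round that is not the last. Every $x\in A_t$, whether or not $\mu^*$ satisfies it, has
$$\mu_t(\varphi_x)>\theta_x+3\gamma/4,\qquad \mu^*(\varphi_x)\le\theta_x+\gamma/2.$$
Let $\psi$ be the average of $\varphi_x$ over $A_t$. Then $0\le\psi\le1$ and $\mu_t(\psi)-\mu^*(\psi)\ge\gamma/4$. By Hoeffding's lemma,
$$\mathrm{KL}(\mu^*\|\mu_{t+1})-\mathrm{KL}(\mu^*\|\mu_t)=\gamma\mu^*(\psi)+\ln\mu_t(e^{-\gamma\psi})\le\gamma\mu^*(\psi)-\gamma\mu_t(\psi)+\frac{\gamma^2}8\le-\frac{\gamma^2}8.$$
The divergence is nonnegative and starts at no more than $\ln|\mathcal B|$. So there are fewer than $R$ such rounds, and a run of lucky rounds ends in success. □

The *charge* of a record $x$ for a successful transcript $\omega$ is
$$c_x(\omega)=\kappa\sum_{t:\,x\in A_t}\frac1{n_t}.$$
If $x$ is absent from the input, the sum is over the rounds in which it would belong to $A_t$. By (1), $c_x(\omega)\le\kappa R/n_0\le b\le1$.

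**Lemma 8.** *Let $P$ and $P'$ be the laws of the trial on $A$ and on $A\cup\{x\}$. There is a set of bad transcripts, of probability at most $\beta\zeta$ under each law, such that every other successful transcript has $|\ln(P'(\omega)/P(\omega))|\le c_x(\omega)$.*

*Proof.* Fix the transcript before round $t$. Let $a$ be the sum of $1/n_{t'}$ over the rounds $t'<t$ with $x\in A_{t'}$. All other records act identically in the two runs. Hence $\mu'_t\propto\mu_te^{-\psi}$ for some function $0\le\psi\le a$.

The function $\ln(\mu'_t/\mu_t)$ ranges over an interval of length at most $a$. By Hoeffding's lemma, its mean under either distribution has absolute value at most $a^2/8$. Under either law, except with probability $2e^{-\Lambda}$, its sum over the $s$ samples therefore has absolute value at most
$$sa^2/8+a\sqrt{s\Lambda/2}\le a\sqrt{s\Lambda}.$$
Here we used $a\sqrt s\le R\sqrt s/n_0\le1$ and $\Lambda\ge1$. Call a transcript bad if this bound fails in some round. Bad transcripts have probability at most $2Re^{-\Lambda}=\beta\zeta$.

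The probabilities of passing the size test in round $t$ are equal unless $x\in A_t$. In that case their logarithms differ by at most $\Lambda/(\gamma n_t)$. All remaining draws are independent of the data. Summing over at most $R$ rounds gives the bound $c_x(\omega)$. □

### 5.2 Private Grouping

**Algorithm 2** group($D$)

**Require:** A database $D$ and a sequence of $J$ tasks
**Ensure:** publish distributions with counts

1. Make every record active, with balance $0$.
2. For each task in order, perform $N$ *stages*, each consisting of lines 3 and 4.
3. Repeat the following until an outcome $\omega$ is obtained. With probability $\zeta$, set $\omega=\bot$. Otherwise run a fresh trial on the active records, and let $\omega$ be its transcript if it succeeds.
4. If $\omega\ne\bot$ and its last round is $r$:
   - Publish the task, $\nu_r$, and the count $\lceil(1-\gamma)n_r\rceil$.
   - Add $c_x(\omega)$ to the balance of every active record $x$.
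   - Deactivate the records in $A_r$ and all records with balance at least $b$.

**Lemma 9.** *Algorithm 2 is $(\varepsilon,\delta)$-private.*

*Proof.* We show that the whole sequence of stage outcomes is private. Consider $D$ and $D\cup\{x\}$. The earlier outcomes determine the status and balance of each record, and we use them to define these for $x$ also in the run without $x$.

Fix the outcomes before a stage. The two active sets then differ at most in $x$. Let $c(\omega)=c_x(\omega)$ if $x$ is active and $\omega\neq\bot$, and let $c(\omega)=0$ otherwise. The outcome of the stage without $x$ has law
$$Q(\bot)=\zeta/Z,\qquad Q(\omega)=(1-\zeta)P(\omega)/Z,$$
where $Z=\zeta+(1-\zeta)P(\text{success})\ge\zeta$. Define $Q'$ and $Z'$ likewise for the run with $x$.

By Lemma 8, bad outcomes have probability at most $\beta$ under both $Q$ and $Q'$. On all other outcomes, $ZQ(\omega)$ and $Z'Q'(\omega)$ are within a factor $e^{c(\omega)}$ of each other. Summing over these outcomes, and writing $\bar c=\mathbb E_{Q'}c$, gives
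$$(1-\beta)Z\le Z'\,\mathbb E_{Q'}e^{c}\le Z'(1+2\bar c).$$
Every outcome that is not bad therefore satisfies
$$\ln\frac{Q'(\omega)}{Q(\omega)}\le c(\omega)+2\bar c+2\beta.\tag2$$

Now follow the run with $x$, and let $c_i$ and $\bar c_i$ be these quantities in stage $i$. We have $\sum_ic_i\le2b$, since each charge is at most $b$ and charging stops once the balance reaches $b$.

For $0\le c\le b$ we have $e^{-c/b}\le1-c/(2b)$. So the conditional mean of $e^{-c_i/b}$ is at most $e^{-\bar c_i/(2b)}$, and
$$\mathbb E\exp\Big(\sum_i\frac{\bar c_i}{2b}-\sum_i\frac{c_i}b\Big)\le1.$$
By Markov's inequality, $\sum_i\bar c_i\le2b(2+\ln(2/\delta))$ except with probability $\delta/2$. A bad outcome occurs in one of the $JN$ stages with probability at most $JN\beta\le\delta/4$. Outside these two events, (2) bounds the log likelihood ratio of the entire sequence by
$$b\big(10+4\ln(2/\delta)\big)+2JN\beta\le\varepsilon.$$
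This gives one direction of Definition 1. The other follows by exchanging the two runs. □

**Lemma 10.** *With probability at least $1-\delta$, the deactivated records can be divided into assigned and lost records so that:*

*(a) Each published distribution has a count $n\ge n_0/2$. It is assigned to exactly $n$ records deactivated in its stage, and it nearly satisfies them.*

*(b) After every stage, the number of lost records is at most $5\gamma$ times the number of assigned records.*

*(c) At the end of each task, no distribution satisfies $2n_0$ active records in that task.*

*Proof.* Suppose some distribution satisfies $2n_0$ active records at the start of a stage. Then $Z\ge p_0$ by Lemma 7, so the outcome is $\bot$ with probability at most $\zeta/p_0=\beta$.

Next, the probability that a trial succeeds although $\big||A_t|/n_t-1\big|>\gamma$ in some round is at most $Re^{-\Lambda}\le\beta\zeta$. A stage returns such a trial with probability at most $\beta$. With probability at least $1-2JN\beta\ge1-\delta$, neither kind of event ever occurs. Assume this.

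In a successful stage, the count $n=\lceil(1-\gamma)n_r\rceil$ satisfies $n_0/2\le n\le|A_r|\le n+4\gamma n$. Assign any $n$ members of $A_r$, and call all other records deactivated in the stage lost. This proves (a).

The charges of a successful stage add up to
$$\kappa\sum_t\frac{|A_t|}{n_t}\le2\kappa R\le\gamma b\,\frac{n_0}2\le\gamma bn.$$
So the number of records whose balance has reached $b$ is at most $\gamma$ times the number assigned. The unassigned members of the sets $A_r$ add at most $4\gamma$ times that number. This proves (b).

If a stage of a task returns $\bot$, then (c) holds at that moment, and it remains true as records are deactivated. Otherwise all $N$ stages succeed and no record stays active. □

### 5.3 Anonymization Algorithm

Let $\mathcal B$ again be the set of boxes, fix $1\le\ell\le m$, and put $\gamma=\alpha/(10\log U)$. There is one task $(h,v)$ for each $h\in\{1,\dots,\ell\}$ and each multiple $v$ of $\alpha/2$ in $[0,h\log U]$. It asks for $h$ boxes with information $v$. A trajectory $x$ has the constraints
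$$\mu\{B:B\cap x\subseteq S\}\le\frac{|S|}h\qquad\text{for all }S\subseteq x\text{ with }|S|<h,\tag3$$
$$\mu\Big(1-\frac w{\log U}\Big)\le1-\frac v{h\log U}.\tag4$$
We may take $F=(U+1)^\ell$. The *rank* of the task is $v-\alpha h/2$.

**Lemma 11.** *Consider the task $(h,v)$.*

*(a) If $g$ generalizes $x$, $|g|=h$ and $W(g)\ge v$, then the uniform distribution on the multiset $g$ satisfies $x$.*

*(b) If $\nu$ nearly satisfies $x$, then $z=h\nu$ $\gamma$-fits $x$, and $I(z,x)$ is at least the rank.*

*Proof.* (a) The boxes of $g$ with $B\cap x\subseteq S$ are assigned to distinct points of $S$, which gives (3). Constraint (4) says that $W(g)\ge v$.

(b) For every $S\subseteq x$ we have $z\{B:B\cap x\subseteq S\}\le|S|+\gamma h$. This is trivial when $|S|\ge h$. By the max-flow min-cut theorem, the largest $|y|$ over all $y\le z$ generalizing $x$ equals
$$\min_{S\subseteq x}\big(|S|+z\{B:B\cap x\not\subseteq S\}\big)\ge(1-\gamma)h.$$
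By (4), $W(z)\ge v-\gamma h\log U$. Hence this $y$ has $W(y)\ge v-2\gamma h\log U\ge v-\alpha h/2$. □

**Theorem 12.** *There is an absolute constant $C$ with the following property. If*
$$\frac{C\,L^{13}}{\alpha^9}\cdot\frac{\sqrt\ell}\varepsilon\le k\le N,$$
*then there is an $(\varepsilon,\delta)$-private algorithm whose release, on every database and with probability at least $1-\delta$, $\alpha$-dominates all $k$-anonymizations with at most $\ell$ boxes per group, with slack $\Delta(g)=\alpha|g|$. Its expected running time is $\exp(O(L^7/\alpha^4))$.*

*Proof.* Run Algorithm 2 with $n_0=\lfloor\alpha k/4\rfloor$, taking the tasks in order of nonincreasing rank. When $\nu$ is published in task $(h,v)$, release $h\nu$ with the same count.

We have $\ln J=O(L)$, $R,q=O(L^3/\alpha^2)$, $s=O(\ell L^3/\alpha^2)$ and $\Lambda=O(L^7/\alpha^4)$. Thus $\kappa=O(\sqrt\ell L^8/\alpha^5)$, and the left side of (1) is $O(\sqrt\ell L^{13}/(\alpha^8\varepsilon))$. So (1) holds for large $C$, and Lemma 9 gives privacy. A violated constraint can be found by a minimum cut, so a trial takes time polynomial in $N$, $U$ and $1/\alpha$. A stage runs at most $1/\zeta$ trials in expectation. This gives the time bound.

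Assume the conclusion of Lemma 10. Counts are at least $n_0/2\ge\alpha k/16$, so Lemma 11(b) gives property 1 of Definition 5.

Now fix any anonymization in the class. Trajectories with empty $g_x$ need no argument, since $I_x\ge0$. To a group $G$ with nonempty description $g$, attach the task $(|g|,v)$, where $v$ is the largest multiple of $\alpha/2$ not exceeding $W(g)$. Its rank is at least $W(g)-\alpha|g|$.

By Lemmas 11(a) and 10(c), fewer than $2n_0\le\alpha|G|/2$ members of $G$ are active when this task ends. Every other member is lost, or was assigned in a task of at least the same rank and so has $I_x\ge W(g)-\alpha|g|$. At most $5\gamma|D|\le\alpha|D|/2$ records are lost. This proves property 2.

For $u>0$, let $n(u)$ count the trajectories whose attached task has rank at least $u$. When all tasks of rank at least $u$ have ended, at least $(1-\alpha/2)n(u)$ records are inactive. By Lemma 10(b), the number of assigned records is then at least
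$$\frac{1-\alpha/2}{1+\alpha/2}\,n(u)\ge(1-\alpha)n(u).$$
Each of them has $I_x\ge u$. Integrating over $u>0$ proves property 3. □

## 6 Randomized Reconstruction

The random steps in this section use only the output of Algorithm 2, so they preserve privacy.

### 6.1 Sampling Atomic Trajectories

In [18], the log cost is justified by the probability that reconstruction regenerates the original trajectory. Weighted trajectories keep this meaning, up to $5m$ bits.

**Theorem 13.** *From a weighted trajectory $z$ with $|z|\le2m$, one can sample a trajectory that equals any given $x$ with probability at least $2^{-(|x|\log U-I(z,x))-5m}$.*

*Proof.* Choose a length uniformly from $\{1,\dots,m\}$ and draw that many independent points. Each point is uniform in $B$ with probability $z(B)/(4m)$. With the remaining probability, which is at least $1/2$, it is uniform in $\Omega$. If several points have the same time, keep one.

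Let $f$ be a flow attaining $I(z,x)$ and put $f_p=\sum_Bf(B,p)$. By convexity, a single draw equals $p\in x$ with probability at least
$$\frac1{4mU}\Big(1-f_p+\sum_Bf(B,p)2^{w(B)}\Big)\ge\frac{2^{\sum_Bf(B,p)w(B)}}{4mU}.$$
With $n=|x|$, we obtain $x$ with probability at least $m^{-1}\,n!\,(4mU)^{-n}2^{I(z,x)}$. The claim follows from $n!/m^n\ge m!/m^m\ge e^{-m}$. □

### 6.2 Removing the Weights

**Theorem 14.** *Under the hypothesis of Theorem 12, there is an $(\varepsilon,\delta)$-private algorithm, consisting of Algorithm 2 and a random rounding, that publishes only unweighted time-coherent generalized trajectories. With probability at least $1-\delta$ over the first part, there is an assignment with the following properties, where expectations are over the rounding.*

- *Every count is at least $\alpha k/16$. If $x$ receives $g$, the expected number of boxes of $g$ that miss $x$ is at most $\alpha\,\mathbb E|g|$.*
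- *Properties 2 and 3 of Definition 5 hold, with $\mathbb EI_x$ in place of $I_x$ and slack $\alpha|g_x|$, for all time-coherent $k$-anonymizations with at most $\ell$ boxes per group.*

*Proof.* In task $(h,v)$, give every trajectory the further constraints
$$\mu\{B:\text{the time interval of }B\text{ meets }S\}\le|S|/h$$
for all sets $S$ of fewer than $h$ instants. It suffices to double $F$. Lemma 11(a) remains true for time-coherent $g$.

Suppose $\nu$ nearly satisfies $x$, and let $z=h\nu$. Let $\mathcal P$ be the polytope of all $y\ge0$ that cover each instant with total weight at most $1$. Its constraint matrix is an interval matrix and hence totally unimodular [21]. So the vertices of $\mathcal P$ are time-coherent generalized trajectories. Total unimodularity and duality also give
$$\max\{|y|:y\in\mathcal P,\ y\le z\}=\min_S\big(|S|+z\{B:\text{the time interval of }B\text{ misses }S\}\big)\ge(1-\gamma)h.$$
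Take a maximizer $y$, which depends only on $z$, and publish a random vertex $g$ of $\mathcal P$ with mean $y$.

By (3) with $S=\emptyset$, the expected number of boxes that miss $x$ is at most $\gamma h\le\alpha\,\mathbb E|g|$. The other boxes contain distinct points of $x$, because they are disjoint in time. Therefore
$$\mathbb EI(g,x)\ge W(z)-2\gamma h\log U\ge v-3\gamma h\log U\ge v-\alpha h/2.$$
This replaces Lemma 11(b), and the rest of the proof of Theorem 12 is unchanged. □

Without time coherence, we can remove the weights at the price of a constant factor.

**Theorem 15.** *Suppose $z$ $\alpha$-fits $x$, and let $0<\lambda\le1$. Let $g$ contain an independent Poisson number of copies of each box $B$, with mean $\lambda z(B)$. Then $\mathbb EI(g,x)\ge(1-e^{-\lambda})I(z,x)$. In expectation, deleting at most $(\alpha+\lambda/2)\mathbb E|g|$ boxes makes $g$ generalize $x$.*

*Proof.* Take any $y\le z$ that generalizes $x$, with flow $f$, and put $f_p=\sum_Bf(B,p)$. Send each copy of $B$ to $p$ with probability $f(B,p)/z(B)$, and discard it with the remaining probability. Point $p$ receives a Poisson number of boxes with mean $\lambda f_p$. Keep one of them, chosen uniformly, if there are any.

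When $f_p>0$, the expected information kept at $p$ is
$$\frac{1-e^{-\lambda f_p}}{f_p}\sum_Bf(B,p)w(B)\ge(1-e^{-\lambda})\sum_Bf(B,p)w(B).$$
Choosing $y$ to attain $I(z,x)$ proves the first claim. The expected number of boxes not kept is
$$\lambda(|z|-|y|)+\sum_p\big(\lambda f_p-1+e^{-\lambda f_p}\big)\le\lambda(|z|-|y|)+\lambda^2|z|/2.$$
Choosing $|y|\ge(1-\alpha)|z|$ proves the second. □

## 7 Lower Bounds

In this section trajectories have exactly $m$ points, so $m$ plays the role of $\ell$. We assume that the time axis has at least $m$ instants and that $k$ divides $N$. We consider any $(\varepsilon,\delta)$-private algorithm that outputs at most $N$ weighted trajectories, each of total weight at most $2m$. Each individual may use whichever output is best for them.

### 7.1 The Data

Choose $m$ disjoint time slabs $\Omega_1,\dots,\Omega_m$, each with at least $U/(2m)$ cells. The database consists of $N/k$ independent groups $x_1,\dots,x_k$, generated as follows.

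For each slab $j$, a group has a bias $\tau_j\in[0,1]$, a common point $a_j$, and personal points $u_{1j},\dots,u_{kj}$. All these points are independent and uniform in $\Omega_j$. Given the biases, draw independent bits $e_{ij}$ with mean $\tau_j$. The $j$th point of $x_i$ is $a_j$ if $e_{ij}=1$, and $u_{ij}$ otherwise.

Publishing the unit boxes $\{a_j\}$ for which all $k$ bits equal $1$ gives a time-coherent $k$-anonymization. We call it the *natural* one.

Fix $M\ge4m^3N$, and call a box *small* if $|B|\le U/M$. From the output, define
$$\chi(p)=\min\Big\{1,\ \sum_{z\text{ published}}\ \sum_{\text{small }B\ni p}z(B)\Big\}.$$

**Lemma 16.** *Let $\delta\le1/m$.*

*(a) Every published $z$ has $I(z,x)\le m\log M+\log U\sum_{p\in x}\chi(p)$.*

*(b) A uniform point of $\Omega_j$ that is independent of the output has $\mathbb E\chi\le1/m$.*

*(c) For every $i$, $\sum_j\mathbb E\chi(u_{ij})\le4$.*

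*Proof.* A box that is not small has information less than $\log M$, and a point $p$ receives flow at most $\chi(p)$ from small boxes. This gives (a). Part (b) follows from $\sum_p\chi(p)\le2mNU/M\le U/(2m^2)$. The point $u_{ij}$ is independent of the database without $x_i$. So (b) and privacy give $\mathbb E\chi(u_{ij})\le e^\varepsilon/m+\delta\le4/m$. □

### 7.2 The Square Root Is Necessary

**Theorem 17.** *Let $\delta\le(\varepsilon/m)^2$. The biases can be drawn so that the natural $k$-anonymization gives each trajectory expected information at least $(1-\alpha)m\log U$, while every private algorithm as above gives each trajectory $x_i$*
$$\mathbb E\max_zI(z,x_i)\le\Big(6+\Big(\frac{38\,\varepsilon k}\alpha\Big)^2\Big)\log U+m\log(4m^3N).$$
*In particular, this is at most $3\alpha m\log U$ if $m\ge6/\alpha$, $U\ge(4m^3N)^{1/\alpha}$ and $k\le\alpha^{3/2}\sqrt m/(38\varepsilon)$.*

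*Proof.* Draw the biases independently. With probability $1-\alpha$ put $\tau_j=1$, and otherwise draw it with density $1/(\pi\sqrt{t(1-t)})$ on $(0,1)$. The claim about the natural anonymization follows at once.

Take $M=4m^3N$, fix a group, and put $H=\sum_j\mathbb E\chi(a_j)$. By Lemma 16, it suffices to show $H\le2+(38\varepsilon k/\alpha)^2$. We may assume $H\ge2$.

Let $G_j(t)=\mathbb E[\chi(a_j)\mid\tau_j=t]$. This is a polynomial in $t$, since $t$ only affects the law of the bits $e_{1j},\dots,e_{kj}$. Differentiating that law gives
$$t(1-t)G_j'(t)=\mathbb E\Big[\chi(a_j)\sum_i(e_{ij}-t)\ \Big|\ \tau_j=t\Big].$$
When all $k$ bits are $0$, the point $a_j$ is independent of the database. So $G_j(0)\le1/m$.

Let $\Psi(t)=\Pr[\tau_j>t]$, and define
$$\xi_{ij}=\Psi(\tau_j)\frac{e_{ij}-\tau_j}{\sqrt{\tau_j(1-\tau_j)}},\qquad Y_i=\sum_j\chi(a_j)\xi_{ij},$$
with $\xi_{ij}=0$ when $\tau_j=1$. Then
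$$\sum_i\mathbb EY_i=\frac\alpha\pi\sum_j\int_0^1G_j'(t)\Psi(t)\,dt=\frac\alpha\pi\sum_j\big(\mathbb E\chi(a_j)-G_j(0)\big)\ge\frac{\alpha H}{2\pi}.\tag5$$

Let $\chi'$ and $Y_i'$ be defined in the same way from a run without $x_i$. Given the biases, the common points and $\chi'$, the variables $\xi_{i1},\dots,\xi_{im}$ are independent, with mean $0$ and variance at most $1$. Hence $\mathbb EY_i'=0$ and, by privacy,
$$\mathbb E(Y_i')^2\le\sum_j\mathbb E\chi'(a_j)\le e^\varepsilon H+m\delta\le3H+1.$$

Both $Y_i$ and $Y_i'$ have second moment at most $m^2$. Let $V,V'$ be their positive parts, or their negative parts, in either order. Privacy gives $\Pr[V>t]\le e^\varepsilon\Pr[V'>t]+\delta$. Integrate this up to $T=m^2/(2\varepsilon)$ and use $(V-T)_+\le V^2/(4T)$. We obtain
$$\mathbb EV\le e^\varepsilon\mathbb EV'+\delta T+\frac{m^2}{4T}\le e^\varepsilon\mathbb EV'+\varepsilon.$$
The positive and negative parts of $Y_i'$ both have mean $\mathbb E|Y_i'|/2$. Therefore
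$$\mathbb EY_i\le\sinh(\varepsilon)\,\mathbb E|Y_i'|+2\varepsilon\le2\varepsilon\big(\sqrt{3H+1}+1\big)\le6\varepsilon\sqrt H.$$
With (5), this gives $\sqrt H\le12\pi\varepsilon k/\alpha\le38\varepsilon k/\alpha$. □

For a fixed small $\alpha$, the theorem applies with $N$, $U$ and $1/\delta$ polynomial in $m/\varepsilon$. The requirement on $k$ in Theorems 12 and 14 is therefore optimal up to polylogarithmic factors.

### 7.3 Some False Weight Is Necessary

**Theorem 18.** *Let $\delta\le1/m$ and set all biases to $1-\alpha/k$. The natural $k$-anonymization gives each trajectory expected information at least $(1-\alpha)m\log U$. For a private algorithm as above, let $W_i$ be the largest $W(z)$ over published $z$ that generalize $x_i$ exactly, or $0$ if there is none. Then*
$$\mathbb EW_i\le\Big(9+\frac k\alpha\ln(Nm)\Big)\log U+m\log\big(N(24m^4)^3\big).$$

*Proof.* The first claim follows from $(1-\alpha/k)^k\ge1-\alpha$.

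Take $M=N(24m^4)^3$. A small box spans at most an $M^{-1/3}$ fraction of some axis. So at most $6M^{-1/3}U$ cells share a small box with a given point. Consider the $2m$ independent points $a_j,u_{ij}$ for $j\le m$. The probability that some small box contains two of them is at most $2m^2\cdot12mM^{-1/3}\le1/m$.

Let $S(z)$ be the set of $j$ such that $a_j$ lies in a small box of positive weight in $z$. Put $d=(k/\alpha)\ln(Nm)$. Let $E$ be the event that some published $z$ has $|S(z)|\ge d$ and $e_{ij}=1$ for all $j\in S(z)$. In the run without $x_i$, the sets $S(z)$ are independent of these bits, so $E$ has probability at most $N(1-\alpha/k)^d\le1/m$. In the real run, it has probability at most $e^\varepsilon/m+\delta\le4/m$.

Suppose neither event occurs and a published $z$ generalizes $x_i$. Every box of positive weight contains a point of $x_i$. For a small box containing $a_j$, this forces $e_{ij}=1$. Hence $|S(z)|<d$. As in Lemma 16(a),
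$$W(z)\le m\log M+\Big(d+\sum_j\chi(u_{ij})\Big)\log U.$$
The excluded events have probability at most $5/m$, and always $W_i\le m\log U$. Lemma 16(c) completes the proof. □

On fine grids, an exactly truthful private release thus needs $k=\Omega(m/\log(Nm))$ to keep a constant fraction of the information.

## 8 Extensions

### 8.1 A Faster Variant

If we accept a slack proportional to the cost of suppressing a trajectory of full length, the running time becomes polynomial in $N$, $U$ and $1/\delta$. The logarithmic factor also becomes much smaller.

**Theorem 19.** *For every fixed $\alpha$ there is a constant $C_\alpha$ with the following property. If $C_\alpha L^2\sqrt m/\varepsilon\le k\le N$, there is an $(\varepsilon,\delta)$-private algorithm whose release, on every database and with probability at least $1-\delta$, $\alpha$-dominates all $k$-anonymizations with slack $\alpha m\log U$. Its expected running time is at most $(NU/\delta)^{C_\alpha}$.*

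*Proof.* We keep Algorithm 2 and change the tasks and the trial. Constants may depend on $\alpha$.

*Standard boxes.* If $\log U<24/\alpha$, call every box standard. Otherwise put $d=\lceil(\alpha/12)\log U\rceil$, and call a box standard if each side is an interval $[i2^{jd},(i+2)2^{jd})$, cut to the grid, with integers $i$ and $0\le j\le\lceil12/\alpha\rceil$. Any interval lies in such an interval that is at most $2^{d+1}$ times as long. In both cases each point lies in at most $T=O(1)$ standard boxes, and any box can be enlarged to a standard one at a loss of at most $(\alpha/2)\log U$ bits.

*Tasks.* Use vectors indexed by the set $\mathcal I$ of pairs $(B,i)$, with $B$ standard and $1\le i\le m$. A nonnegative vector defines a weighted trajectory by summing over $i$. Take the tasks $(h,v)$ with $\alpha m\le h\le m$ and $v$ as before.

Let $K_x$ be the polytope of vectors $y\in[0,1]^{\mathcal I}$ that are supported on $\{(B,i):i\le|B\cap x|\}$, generalize $x$, and have $\|y\|_1=h$ and $W(y)\ge v$. This support has at most $Tm$ elements. If $K_x$ is nonempty, let $y_x$ be the Euclidean projection of the current vector $z$ onto it.

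Put $\gamma=\alpha/10$. Say that $z$ satisfies $x$ if $z\in K_x$, and nearly satisfies $x$ if $K_x\neq\emptyset$ and $\|z-y_x\|_1\le\gamma h$. In the latter case, the vector $\min(z,y_x)$ shows that $z$ $\alpha$-fits $x$ and that $I(z,x)\ge v-\gamma h\log U$. We take this last number as the rank. Also $|z|\le2m$.

Consider a description $g$ with at least $\alpha m$ boxes. Enlarge its boxes to standard ones and number the copies of each box. This gives a $0/1$ vector that satisfies all members of its group, in a task of rank at least $W(g)-\alpha m\log U$. Descriptions with fewer boxes lie within the slack.

*The trial.* Put $\rho=\gamma^2\alpha^2/(16T)$ and $R=\lfloor1/\rho\rfloor+1$, and start from $z_1=0$. Drop line 2 of Algorithm 1, and let $z_t$ take the place of $\nu_t$. A published vector is released without rescaling. Replace line 5 by the following steps, and add $u$ and $\eta$ to the transcript.

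- Draw a guess $u$ with independent centered normal coordinates of variance $\rho^2m/(32\ln(4N))$.
- Let $A_t$ consist of the active $x$ with $K_x\ne\emptyset$ and $\Gamma_x(u)\ge3\rho m$, where $\Gamma_x(u)=\|z_t-u\|_2^2-\|y_x-u\|_2^2$.
- Let $\bar y=\frac1{n_t}\sum_{x\in A_t}y_x$. Obtain $\eta$ by adding independent normal noise of variance $\varsigma^2=\rho^2/(32\ln(4|\mathcal I|))$ to each coordinate of $\bar y$. Set $z_{t+1}=(\eta-\rho/4)_+$ coordinatewise.

*Success probability.* Suppose $y^*$ satisfies $2n_0$ active records. Call a round lucky if the coin and $n_t$ are as in Lemma 7 and, when the round is not the last, all noise values are at most $\rho/4$ in absolute value and $|\Gamma_x(u)-\Gamma_x(y^*)|\le\rho m$ for all active $x$ with $K_x\ne\emptyset$. After a lucky round that is not the last,
$$(\bar y-\rho/2)_+\le z_{t+1}\le\bar y.\tag6$$
So along a lucky run $z_t\in[0,1]^{\mathcal I}$ and $\|z_t\|_1\le h$.

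The condition on the noise holds with probability at least $1/2$. The function $\Gamma_x$ is affine, with gradient of norm at most $4\sqrt m$. If $u$ were centered at $y^*$, the condition on $u$ would therefore hold with probability at least $1/2$. Since $\|y^*\|_2^2\le m$, the density ratio of the shifted to the centered normal law has second moment at most $(4N)^{32/\rho^2}$. By Cauchy–Schwarz, the condition holds with probability at least $\frac14(4N)^{-32/\rho^2}$.

Consider an $x$ that $y^*$ satisfies and $z_t$ does not nearly satisfy. Since $\|z_t\|_1\le\|y_x\|_1$,
$$\gamma h<\|y_x-z_t\|_1\le2\|(y_x-z_t)_+\|_1\le2\sqrt{Tm}\,\|y_x-z_t\|_2.$$
The projection inequality gives $\Gamma_x(y^*)\ge\|y_x-z_t\|_2^2\ge4\rho m$. Under the condition on $u$, such an $x$ enters $A_t$. As in Lemma 7, $|A_t|\ge n_0$, so $n_t=|A_t|$ with probability at least $1/N$.

In a lucky round that is not the last, every member of $A_t$ has $\Gamma_x(y^*)\ge2\rho m$. By (6) and convexity,
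$$\|z_{t+1}-y^*\|_2^2\le\|\bar y-y^*\|_2^2+\rho\|y^*\|_1\le\|z_t-y^*\|_2^2-\rho m.$$
The initial squared distance is at most $m$, so a lucky run succeeds within $R$ rounds. Thus Lemma 7 holds with $p_0=(4N)^{-O(1)}$.

*Charges.* A record in $A_t$ shifts the mean of $\eta$ by at most $a=\sqrt m/(n_t\varsigma)$ standard deviations. The resulting log likelihood ratio is normal, with variance at most $a^2$ and mean at most $a^2/2$ in absolute value. If $a\le1$, its absolute value is at most $2a\sqrt\Lambda$, except with probability $2e^{-\Lambda}$ under either law. So Lemma 8 holds, for densities, with $\kappa=\Lambda/\gamma+2\sqrt{m\Lambda}/\varsigma$. Condition (1) ensures $a\le1$.

Define $\beta,\zeta,\Lambda$ from the new $R$ and $p_0$ as before. Then $\Lambda=O(L)$ and $\kappa=O(L\sqrt m)$, so (1) holds for $n_0=\lfloor\alpha k/4\rfloor$. Lemmas 9 and 10 use only Lemmas 7 and 8, the size test, and the fact that a record and the transcript determine its membership in $A_t$. They therefore apply, and domination follows as in Theorem 12. Finally $1/\varepsilon\le N$, so $1/\zeta$, the number of stages and the time per trial are polynomial in $NU/\delta$. □

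### 8.2 Tables and Other Regions

Theorem 12 uses only two facts about boxes: there are at most $U^2$ of them, and their information is a public number in $[0,\log U]$. It therefore holds for any public family of regions with such values, for example road segments or administrative areas. Theorem 14 needs in addition that each region has a time interval.

For a table with $m$ attributes, treat attribute $j$ as instant $j$, and treat the nodes of its generalization hierarchy as regions at that instant. Every generalized row is time-coherent. Theorem 14 then gives a private table of ordinary generalized rows, with a small expected fraction of false entries. This table competes with every local-recoding $k$-anonymization once $k$ exceeds $\sqrt m/\varepsilon$ by a polylogarithmic factor.

## 9 Conclusions and Future Work

We have located, up to polylogarithmic factors, the group size at which differential privacy can match trajectory generalization. For descriptions with $\ell$ boxes it is $\sqrt\ell/\varepsilon$, provided that boxes may be weighted and a small fraction of the weight may be false. Above this size, one private release competes with every choice of groups and alignments. Below it, almost all information can be lost.

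The results are asymptotic. The logarithmic factors and the dependence on $\alpha$ are too large for direct use, and we have not evaluated the algorithms experimentally. Three questions remain open: whether weights can be removed with negligible loss when boxes overlap in time, whether the published groups can have size close to $k$, and whether a practical algorithm can reach the same threshold.

## References

[1] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[2] C. Clifton and T. Tassa. On syntactic anonymity and differential privacy. *Transactions on Data Privacy*, 6:161–183, 2013.

[3] E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. arXiv:2302.11044, 2023.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

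[5] C. Dwork, G. N. Rothblum, and S. Vadhan. Boosting and differential privacy. In *FOCS*, 2010.

[6] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

[7] M. Fiore et al. Privacy in trajectory micro-data publishing: a survey. arXiv:1903.12211, 2019.

[8] M. Gaboardi, E. J. Gallego Arias, J. Hsu, A. Roth, and Z. S. Wu. Dual query: Practical private query release for high dimensional data. In *ICML*, 2014.

[9] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.

[10] B. Ghazi, R. Kumar, and P. Manurangsi. Differentially private clustering: Tight approximation ratios. In *NeurIPS*, 2020.

[11] M. Gramaglia, M. Fiore, A. Tarable, and A. Banchs. $k^{\tau,\epsilon}$-anonymity: Towards privacy-preserving publishing of spatiotemporal trajectory data. arXiv:1701.02243, 2017.

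[12] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *SODA*, 2010.

[13] J. Hsu, A. Roth, T. Roughgarden, and J. Ullman. Privately solving linear programs. In *ICALP*, 2014.

[14] H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. In *COLT*, 2021.

[15] N. Li, W. Qardaji, and D. Su. On sampling, anonymization, and differential privacy: Or, k-anonymization meets differential privacy. In *ASIACCS*, 2012.

[16] R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *ACM EC*, 2003.

[17] J. Liu and K. Talwar. Private selection from private candidates. In *STOC*, 2019.

[18] M. E. Nergiz, M. Atzori, Y. Saygın, and B. Güç. Towards trajectory anonymization: a generalization-based approach. *Transactions on Data Privacy*, 2:47–75, 2009.

[19] K. Nissim, U. Stemmer, and S. Vadhan. Locating a small cluster privately. In *PODS*, 2016.

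[20] N. Peter, E. Tsfadia, and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. In *COLT*, 2024.

[21] A. Schrijver. *Theory of Linear and Integer Programming*, Chapter 19. Wiley, 1986.

[22] J. Soria-Comas, J. Domingo-Ferrer, D. Sánchez, and S. Martínez. Enhancing data utility in differential privacy via microaggregation-based k-anonymity. *The VLDB Journal*, 23(5), 2014.

[23] G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 55(2), 2008.
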